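# Geometric Convergence of Joint Projective Directions under Log-Concave, Elliptical and Smooth Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint projective directions are selected one at a time, with the regression refitted on all those selected so far. For a multi-index model with a non-degenerate Lipschitz link, we show that the population error of this fit, and its angle to the index space, decrease geometrically at a rate that does not depend on the number of covariates. The covariate density may be log-concave, or elliptical with finite fourth moments, or have bounded standardized fourth moments and Fisher information. Under log-concavity, for any square integrable response $Y$, $O_m(k^{8m}\log(1/\epsilon))$ directions predict as well as every degree $m$ polynomial of $k$ indices, up to $\epsilon\operatorname{Var}(Y)$. The order $\log(1/\epsilon)$ cannot be improved, even for nearly normal covariates.

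**Keywords:** central mean subspace, greedy approximation, joint projective directions, log-concave distribution, multi-index model, projection pursuit

## 1. Introduction

Let $Y$ be a square integrable response, let $X\in\mathbb R^d$ be a covariate vector, and write $\mu(X)=E(Y|X)$. The multi-index (MI) model of order $k$ is
$$\mu(X)=g(Z),\qquad Z=B^TX, \tag{1}$$
where $B$ is a $d\times k$ matrix of full rank. The smallest possible column space $\mathcal M(B)$, when there is one, is the central mean subspace of Cook and Li (2002).

Projection pursuit regression (PPR; Friedman and Stuetzle, 1981) searches for one direction at a time and adds up the resulting univariate fits. Akritas (2016) kept the sequential search but removed the additivity. Each of his *joint projective directions* is the best one to use together with its predecessors in an unrestricted regression. The first $K$ of them define the projection pursuit multi-index (PPMI) fit of order $K$.

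The case for this hierarchy is parsimony. Akritas asserts that, for elliptically symmetric $X$, uniquely defined directions lie in $\mathcal M(B)$, so that $k$ of them suffice. He also asserts that the PPMI fit of order $k$ is as good as any MI fit of that order. The first assertion is correct for normal $X$, but neither holds for all elliptical laws (Remark 2.1). A search that leaves $\mathcal M(B)$ has $d-k$ irrelevant dimensions available to it. The question is then how many directions are needed, and whether that number grows with $d$.

Existing theory gives a polynomial answer. For a target in the convex hull of a bounded set of ridge functions, relaxed and orthogonal greedy fits have squared error $O(1/K)$; see Jones (1992), DeVore and Temlyakov (1996) and Barron et al. (2008). Their argument also applies to joint directions, and gives error $\epsilon$ with $O(1/\epsilon)$ of them.

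Here we show that $O(\log(1/\epsilon))$ joint directions suffice, uniformly in $d$, for non-degenerate Lipschitz links and three broad classes of designs. One of these consists of all log-concave laws, for which no symmetry, linearity condition or smoothness is required. For that class and polynomial competitors we also prove an oracle inequality that does not assume (1), and a lower bound of matching order in $\epsilon$. All results concern population quantities.

## 2. The Order of a PPMI Approximation

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random quantity, and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. The total variation distance between the laws of two random vectors is denoted by $\mathrm{TV}$, and takes values in $[0,1]$. For a matrix $\Theta$ with $d$ rows, set
$$\mathcal R(\Theta)=E[Y-E(Y|\Theta^TX)]^2 .$$

**Definition 1.** Let $0<\tau\le1$. A sequence $\vartheta_1,\vartheta_2,\dots$ is *$\tau$-greedy* if $\Theta_K=(\vartheta_1,\dots,\vartheta_K)$ satisfies, for $K\ge0$,
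$$\mathcal R(\Theta_K)-\mathcal R(\Theta_{K+1})\ \ge\ \tau\sup_b\{\mathcal R(\Theta_K)-\mathcal R(\Theta_K,b)\}. \tag{2}$$

Joint projective directions are the case $\tau=1$. Values $\tau<1$, as in Temlyakov (2000), allow inexact searches. We call a direction unique if it is unique up to scale and the addition of earlier directions. The upper bounds below do not need uniqueness.

**Remark 2.1.** Let $X$ be uniform on the unit ball of $\mathbb R^n$ and let $Y=X^TAX$, with $A$ symmetric. For $|b|=1$,
$$E(Y|b^TX=t)=t^2\,b^TAb+(1-t^2)\frac{\operatorname{tr}A-b^TAb}{n+1}.$$
So the variance explained by $b$ is proportional to $\{(n+2)b^TAb-\operatorname{tr}A\}^2$. Take $n=5$ and $A=\operatorname{diag}(13,12,11,10,0)$. The expression in braces ranges over $[-46,45]$. The first direction is therefore the coordinate vector $e_5$, which is orthogonal to the central mean subspace. The same formula, applied to the conditional balls, shows that $e_1,\dots,e_4$ follow, each uniquely.

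Thus Theorem 1 of Akritas (2016) fails for this elliptical law. Its proof compares risks conditionally on certain radial variables, and the comparison does not survive their removal.

We measure progress by
$$r_K=\|\mu(X)-E(Y|\Theta_K^TX)\|_2^2,\qquad 
\sin^2\alpha_K=\max_{u\ne0}\min_{w}\frac{\operatorname{Var}(u^TZ-w^T\Theta_K^TX)}{\operatorname{Var}(u^TZ)} .$$
Here $\alpha_K$ is the largest angle, in the covariance inner product, from a vector of $\mathcal M(B)$ to $\mathcal M(\Theta_K)$.

Throughout, $X$ has a density and finite fourth moments, and $\tilde X=\operatorname{Cov}(X)^{-1/2}(X-EX)$. The three classes of designs are:

* **(A)** The density of $X$ is log-concave.
* **(B)** $X$ is elliptically symmetric.
* **(C)** $\|u^T\tilde X\|_4\le\kappa|u|$ and $\mathrm{TV}(\tilde X+u,\tilde X)\le\kappa|u|$ for all $u\in\mathbb R^d$.

The second part of (C) holds if the Fisher information matrix of $\tilde X$ is at most $4\kappa^2I$. Thus (C) covers independent covariates with bounded kurtosis and standardized Fisher information. It also covers the sum of a standard normal vector and any independent vector with bounded directional fourth moments.

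**Theorem 1.** *Let (1) and one of (A), (B), (C) hold. Assume that $g$ is Lipschitz and that $E[\nabla g(Z)\nabla g(Z)^T]$ is positive definite. Then every $\tau$-greedy sequence satisfies*
$$r_K+\sin^2\alpha_K\le Ce^{-cK},\qquad 0\le K\le d .$$
*The constants $c,C>0$ depend only on $\tau$, $g$, the law of $Z$ and, under (C), $\kappa$. Under (A), the Lipschitz condition may be relaxed to $g$ being locally Lipschitz with a gradient of polynomial growth.*

Under (A) or (B), therefore, the constants are unaffected by the number of other covariates and by their dependence on $Z$. Under (A), the positive definiteness says just that no index is redundant.

The next result does not assume (1), and its constant does not depend on the design.

**Theorem 2.** *For each $m\ge1$ there is $c_m>0$ with the following property. Let (A) hold and let $EY^2<\infty$. For every $\tau$-greedy sequence, every $d\times k$ matrix $B$, every polynomial $P$ of degree at most $m$, and every $K\ge0$,*
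$$\mathcal R(\Theta_K)\le E[Y-P(B^TX)]^2+\operatorname{Var}(Y)\exp(-c_m\tau K/k^{8m}).$$

Geometric decay is the best possible in Theorem 2.

**Theorem 3.** *For each $\epsilon_0\in(0,1/2]$ there are $\lambda>0$ and a quartic polynomial $g$ of four variables with the following property. For every $d\ge4$ there are a $d\times4$ matrix $B$ and a vector $X$ with density $f$ satisfying*
$$(1-\epsilon_0)I\le-\nabla^2\log f\le(1+\epsilon_0)I,$$
*such that the joint projective directions of $Y=g(B^TX)$ are unique and $r_K\ge\frac23\lambda^{2K}$ for $1\le K<d$.*

In particular, an MI model of order four with nearly normal covariates can have PPMI order $d$. Combining Theorem 3 with Theorem 2, applied to the response $\mu(X)$, gives the following.

**Corollary 2.1.** *Consider all log-concave designs, in all dimensions, and all MI models of order four with a quartic link. The worst-case number of joint projective directions needed to reach $r_K\le\epsilon\operatorname{Var}\mu(X)$ is of exact order $\log(1/\epsilon)$ as $\epsilon\to0$.*

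Finally, at least for inexact searches, conditions on the indices and on moments cannot take the place of (A).

**Theorem 4.** *For each $\tau<1$ there is a quadratic polynomial $g$ of nine variables with the following property. For every $d\ge10$ there is a model (1), with $Z$ standard normal and $\sup_{|u|=1}\|u^T\tilde X\|_4$ bounded by an absolute constant, in which some $\tau$-greedy sequence has*
$$r_K=4/(K-4),\qquad 5\le K\le d-4 .$$
*Its steps $6,\dots,d-4$ are exactly optimal.*

## 3. Proofs of Theorems 1 and 2

We show that some new direction always removes a fixed fraction of the current error. Two scales are involved: the spread of $Z$ given the selected variables, and the distance by which $Z$ can be shifted without greatly changing its joint law with them. The main task is to prove that these are comparable, however many variables have been selected.

### 3.1. Conditional spread under log-concavity

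Let $(W,T)\in\mathbb R^q\times\mathbb R^n$, with $q\ge1$ and $n\ge0$, have a log-concave density $f$. Put
$$\psi(v)=\iint\min\{f(w,t),f(w+v,t)\}\,dw\,dt=1-\mathrm{TV}\big((W+v,T),(W,T)\big).$$
The function $\psi$ is even and continuous, with $\psi(0)=1$. It is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Hence
$$N(v)=\lim_{s\downarrow0}\frac{1-\psi(sv)}{s},$$
being the directional derivative of $-\log\psi$ at $0$, is finite, even and sublinear. Subadditivity of $1-\psi$ and convexity of $-\log\psi$ give
$$1-N(v)\le\psi(v)\le e^{-N(v)}. \tag{3}$$
No probability law is invariant under a non-zero shift, so $N$ is a norm.

The function $\psi$ is a covariogram. Relating it to its derivative at the origin is a familiar device in convex geometry (Gardner and Zhang, 1998). What matters in the next bound is that $n$ does not appear.

**Lemma 1.** *For $p\ge1$, $\ \|N(W-E(W|T))\|_p\le C_pq^3$, where $C_p$ depends only on $p$.*

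*Proof.* Let $f_t$ be the conditional density of $W$ given $T=t$, and define $\psi_t$ and $N_t$ from $f_t$ as above. They satisfy (3). Also $\psi=E\psi_T$, so $EN_T(v)\le N(v)$ by Fatou's lemma.

We first bound the spread in the norm $N_t$. If $h$ is integrable and log-concave on $\mathbb R^q$, then integrating $h((v+v_0)/2)\ge\sqrt{h(v)h(v_0)}$ gives
$$(\sup h)^{1/2}\int\sqrt h\le2^q\int h .$$
Applying this to $\psi_t$ and then to $f_t$,
$$\int\sqrt{\psi_t}\le2^q\int\psi_t\le2^q\Big(\int\sqrt{f_t}\Big)^2\le\frac{8^q}{\sup f_t}.$$
Let $W'$ be a conditionally independent copy of $W$ given $T$. The conditional density of $W-W'$ is at most $(\sup f_t)\psi_t$. Since $e^{N_t/2}\psi_t\le\sqrt{\psi_t}$ by (3), we get $E[e^{N_T(W-W')/2}|T]\le8^q$. Therefore
$$E[N_T(W-W')^p\,|\,T]\le(C_pq)^p. \tag{4}$$

Next we bound $\rho_t=\max_{v\ne0}N(v)/N_t(v)$. By Auerbach's lemma we may choose coordinates in which
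$$\max_i|v_i|\le N(v)\le\sum_i|v_i|. \tag{5}$$
Put $M_t=q+\sum_iN_t(e_i)$, so that $EM_T\le2q$. Choose $v^*$ with $N_t(v^*)=1/4$ and $N(v^*)=\rho_t/4$. On the cube with center $v^*$ and side $1/(2M_t)$ we have $N_t\le1/2$ and $N\ge(\rho_t-1)/4$. Hence, by (3),
$$\int e^{N/2}\psi_t\ \ge\ \tfrac12e^{(\rho_t-1)/8}(2M_t)^{-q}.$$
The left side has expectation $\int e^{N/2}\psi\le\int e^{-N/2}\le4^qq!$. Thus $E[e^{\rho_T/8}M_T^{-q}]\le3(8q)^q$, and Hölder's inequality gives
$$E\exp\frac{\rho_T}{8(q+1)}\le\big(E[e^{\rho_T/8}M_T^{-q}]\big)^{1/(q+1)}(EM_T)^{q/(q+1)}\le16q^2 .$$
In particular $\|\rho_T\|_p\le C_pq^2$. By Jensen's inequality, the quantity in the lemma is at most $\|\rho_TN_T(W-W')\|_p$. Now use (4). $\square$

### 3.2. A representation of the indices

Fix $\Theta$, without loss of generality of full column rank $n$, and put $T=\Theta^TX$.

**Lemma 2.** *Assume (A), or (C), or (B) with $n+k\le d-2$. There are $q\le k$, a non-random $k\times q$ matrix $V=(v_1,\dots,v_q)$ and a random vector $\xi\in\mathbb R^q$ such that, with $a=\max_i|v_i|$:*

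1. *$Z=\zeta+V\xi$, where $\zeta$ is a function of $T$, and each $\xi_i$ is a linear form in $X$ minus a function of $T$.*
2. *$\|\xi_i\|_4\le\Lambda$ for all $i$.*
3. *$\mathrm{TV}\big((Z+Vs,T),(Z,T)\big)\le\omega(\sum_i|s_i|)$ for $s\in\mathbb R^q$, where $\omega$ is non-decreasing and $\omega(0+)=0$.*
4. *The residual from the linear regression of $Z$ on $T$ has $L^2$ norm at most $Ck(n+k)^3a$, with $C$ absolute.*

*Here $\Lambda$ and $\omega$ depend only on the law of $Z$ under (B), and only on $\kappa$ under (C). Under (A), $\omega(x)=x$ and $\|\xi_i\|_p\le C_pk^3$ for every $p$.*

*Proof.* If $\mathcal M(B)\subset\mathcal M(\Theta)$, take $q=0$ and $a=0$. Suppose otherwise.

Under (A), extend $T$ to a basis $(W,T)$ of the linear forms spanned by $(Z,T)$, choosing $W$ so that (5) holds. Then $Z-VW$ is linear in $T$ for some $V$. With $\xi=W-E(W|T)$, parts 1–3 follow from (3), (5) and Lemma 1.

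For part 4, apply Lemma 1 to the whole vector $(W,T)$, with no conditioning. The norm attached to this vector takes the value $N(v)$ at $y=(v,0)$. Let $G$ be the centered version of $(W,T)$, let $\Omega$ be its covariance matrix, and let $\Omega_*$ be the covariance matrix of the linear regression residual of $W$ on $T$. Since $y=E[G\,G^T\Omega^{-1}y]$, the Cauchy–Schwarz inequality gives
$$|e_i^Tv|\le N(v)\le C(n+k)^3(y^T\Omega^{-1}y)^{1/2}=C(n+k)^3(v^T\Omega_*^{-1}v)^{1/2}.$$
Taking $v=\Omega_*e_i$ yields $(\Omega_*)_{ii}^{1/2}\le C(n+k)^3$, which proves part 4.

Under (B) or (C), write $T$ and $Z$ as affine functions of $\tilde X$, with coefficient matrices $\tilde\Theta$ and $\tilde B$. Let $w_1,\dots,w_q$ be an orthonormal basis of the orthogonal complement of $\mathcal M(\tilde\Theta)$ in $\mathcal M(\tilde\Theta,\tilde B)$. Put $\xi_i=w_i^T\tilde X$ and $v_i=\tilde B^Tw_i$. Parts 1, 2 and 4 are immediate. Shifting $\tilde X$ by $\sum s_iw_i$ fixes $T$ and shifts $Z$ by $Vs$, so under (C) we may take $\omega(x)=\kappa x$.

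Under (B), a marginal of $\tilde X$ of dimension $j\le d-2$ is a mixture of densities proportional to $(r^2-|x|^2)^{(d-j-2)/2}1_{|x|<r}$. Its density is thus non-increasing in $|x|$, and a shift of length $x$ has total variation $\omega(x)=P(|\tilde X_1|\le x/2)$. Finally, $\tilde X_1$ has the law of any standardized coordinate of $Z$. $\square$

Two elementary inequalities will be used with this representation. Put
$$R=\mu(X)-E(Y|T),\qquad \gamma^2=\sup_b\{\mathcal R(\Theta)-\mathcal R(\Theta,b)\}=\sup_b\|E(R|T,b^TX)\|_2^2 .$$
Then $R$ is orthogonal to functions of $T$, and
$$|\langle R,\varphi\rangle|\le\gamma\|\varphi\|_2\quad\text{whenever $\varphi$ is a function of $(T,b^TX)$ for some $b$.} \tag{6}$$

Next let $F(Z)\in L^2$. Suppose that $P(|F(Z+v)-F(Z)|\ge x)\ge p$ and that $\mathrm{TV}((Z+v,T),(Z,T))\le p/2$. Then
$$\|F(Z)-E(F(Z)|T)\|_2\ge x\sqrt p/4. \tag{7}$$
Indeed, with $\bar F(z,t)=F(z)-E(F(Z)|T=t)$, the increment equals $\bar F(Z+v,T)-\bar F(Z,T)$. Hence $p\le2P(|\bar F(Z,T)|\ge x/2)+p/2$, which gives (7).

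### 3.3. Proof of Theorem 1

Put $\delta=\|R\|_2$, so that $\delta^2=\langle R,g(Z)\rangle$. We claim that
$$\gamma\ge c'\delta \tag{8}$$
whenever Lemma 2 applies. The constant $c'>0$, and all choices made in proving the claim, depend only on $g$, the law of $Z$, $\Lambda$ and $\omega$. We may assume $a>0$.

*A lower bound for $\delta$.* Let
$$o(z,x)=\sup_{0<|v|\le x}\frac{|g(z+v)-g(z)-\nabla g(z)^Tv|}{|v|}.$$
Since $Z$ has a density, Rademacher's theorem gives $o(Z,x)\to0$ almost surely as $x\to0$. By positive definiteness and the Paley–Zygmund inequality, there are $c_0,p_0>0$ such that $P(|u^T\nabla g(Z)|\ge2c_0)\ge2p_0$ for all unit vectors $u$. Choose $x_0>0$ with $P(o(Z,x_0)>c_0)\le p_0$. Then
$$P\big(|g(Z+v)-g(Z)|\ge c_0|v|\big)\ge p_0,\qquad|v|\le x_0 .$$
Choose $s_0>0$ with $\omega(s_0)\le p_0/2$, and a column $v_i$ of length $a$. Applying (7) to $v=\min(s_0,x_0/a)v_i$ gives
$$\delta\ge c_1\min(a,1). \tag{9}$$

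*Small $a$.* Put $D=V\xi$, so that $\|D\|_4\le k\Lambda a$. Fix a bounded Lipschitz map $G:\mathbb R^k\to\mathbb R^k$ with $k\Lambda\|\nabla g(Z)-G(Z)\|_4\le c_1/4$. Write
$$g(Z)=g(\zeta)+\sum_{i=1}^q\{G(\zeta)^Tv_i\}\xi_i+\mathcal E .$$
The remainder satisfies
$$|\mathcal E|\le|D|\,\big\{o(Z,|D|)+|\nabla g(Z)-G(Z)|+\operatorname{Lip}(G)|D|\big\}.$$
For each $x>0$,
$$P(o(Z,|D|)>x)\le P(o(Z,\sqrt a)>x)+P(|D|>\sqrt a),$$
which tends to zero with $a$, uniformly in $\Theta$ and the design. Also $o(Z,|D|)$ is bounded if $g$ is Lipschitz. Under (A) with polynomial growth it is uniformly bounded in $L^8$ for $a\le1$, by Lemma 2. In either case $\|o(Z,|D|)\|_4\to0$ uniformly.

By Hölder's inequality and (9), there is therefore $a_0\in(0,1]$ such that $\|\mathcal E\|_2\le c_1a/2\le\delta/2$ for $a\le a_0$. Each term $\{G(\zeta)^Tv_i\}\xi_i$ is a function of $T$ and one further linear form. So (6) gives
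$$\delta^2\le\gamma\,k\Lambda a\sup|G|+\delta^2/2 .$$
Since $a\le\delta/c_1$, this proves (8) for $a\le a_0$.

*Large $a$.* If $a>a_0$, then $\delta\ge c_1a_0$. Fix a finite linear combination of functions $\cos(u^TZ)$ and $\sin(u^TZ)$ within $L^2$ distance $c_1a_0/2$ of $g(Z)$. Let $M$ be the sum of its absolute coefficients. By (6), $\delta^2\le\gamma M+\delta^2/2$. Hence $\gamma\ge\delta\,c_1a_0/(2M)$, and (8) is proved.

*Conclusion.* At every step to which Lemma 2 applies, (2) and (8) give $r_{K+1}\le(1-\tau c'^2)r_K$. At these steps we also have
$$\sin^2\alpha_K\le C(K+k)^6r_K .$$
This follows from (9) and part 4 of Lemma 2 when $a\le1$, and from $\delta\ge c_1$ when $a>1$. The polynomial factor is absorbed by decreasing the exponent. Under (B) the argument covers $K\le d-k-2$. Both $r_K$ and $\alpha_K$ are non-increasing, so the remaining values of $K$, at most $k+2$ in number, are covered by enlarging $C$. $\square$

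### 3.4. Proof of Theorem 2

The constants $C_m,c_m,p_m$ depend only on $m$, and the first two may change between lines. A polynomial $Q$ of degree at most $m$ in a log-concave vector of any dimension satisfies $\|Q\|_4\le C_m\|Q\|_2$ (Carbery and Wright, 2001). By the Paley–Zygmund inequality, $|Q|\ge\|Q\|_2/2$ then has probability at least $p_m>0$.

Apply Lemma 2 to $Z=B^TX$; its proof under (A) does not use the rank of $B$. Put $\delta=\|P(Z)-E(P(Z)|T)\|_2$. We first show that
$$|\langle R,P(Z)\rangle|\le C_mk^{4m}\gamma\delta. \tag{10}$$
This is trivial if $q=0$. Otherwise expand, in multi-index notation,
$$P(z+Vs)-P(z)=\sum_{1\le|\beta|\le m}P_\beta(z)s^\beta,\qquad A=\max_\beta\|P_\beta(Z)\|_2 .$$

A maximizing $\beta$ involves at most $m$ coordinates of $s$. Set the others to zero, and let these range over $\{0,h,\dots,mh\}$ with $h=p_m/(2m^2)$. Lagrange interpolation expresses $P_\beta$ as a linear combination of the corresponding increments, with absolute coefficients summing to at most $C_m$. So some grid point $s$ has $\|P(Z+Vs)-P(Z)\|_2\ge c_mA$. As $\sum|s_i|\le p_m/2$, inequality (7) gives $\delta\ge c_mA$.

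On the other hand,
$$P(Z)-P(\zeta)=\sum_\alpha P_\alpha(\zeta)\xi^\alpha,\qquad
P_\alpha(\zeta)=\sum_{\beta\ge\alpha}\binom\beta\alpha P_\beta(Z)(-\xi)^{\beta-\alpha}.$$
By polarization, $\xi^\alpha$ is a combination of powers $(u^T\xi)^{|\alpha|}$ with $\sum|u_i|\le m$, the absolute coefficients summing to at most $C_m$. Inequality (6) applies to each $P_\alpha(\zeta)(u^T\xi)^{|\alpha|}$. By Hölder's inequality and Lemma 2,
$$\|P_\beta(Z)\,\xi^{\beta-\alpha}(u^T\xi)^{|\alpha|}\|_2\le C_mk^{3m}A .$$
There are at most $C_mk^m$ pairs $\alpha\le\beta$. This proves (10).

We finish with the usual greedy comparison (Barron et al., 2008), retaining its quadratic term. Suppose that $\Delta=\mathcal R(\Theta)-E[Y-P(Z)]^2$ is positive. Expanding the square,
$$2\langle R,P(Z)\rangle=\Delta+\|P(Z)-E(Y|T)\|_2^2\ge\Delta+\delta^2 .$$
By (10), $\delta>0$. Since $\Delta+\delta^2\ge2\delta\sqrt\Delta$, (10) then gives $\gamma^2\ge c_m\Delta/k^{8m}$. Thus, as long as $\Delta$ is positive, each step reduces it by at least the fraction $c_m\tau/k^{8m}$. It never increases, and initially $\Delta\le\operatorname{Var}(Y)$. $\square$

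## 4. Proofs of Theorems 3 and 4

### 4.1. Proof of Theorem 3

Number the coordinates $0,\dots,d-1$. We construct a design whose joint projective directions are $e_0,e_1,\dots$, in this order. Below, $\eta>0$ is small, $\lambda=\eta^2$, and no constant depends on $d$ or $\eta$.

*The design.* Let $\phi$ be the standard normal density and $E_\phi$ the corresponding expectation. Fix smooth functions $\chi$ (even) and $s$ (odd), supported in $[-1,1]$, with
$$E_\phi\chi=0,\qquad E_\phi\chi'^2=1,\qquad E_\phi[xs(x)]=1 .$$
Put $\kappa_1=E_\phi\chi^2$ and $\kappa_2=E_\phi s^2$. Fix smooth $\sigma_1,\sigma_2$ supported in $[2,3]$ with $E_\phi[x^j\sigma_i(x)]=1_{i=j}$ for $j=0,1,2$.

We use coefficients $a_{lj}$, $1\le j,l\le d-1$, which vanish unless $l-j$ is a positive multiple of 3. In that case
$$a_{lj}=\eta\lambda^{l-j-3}\beta_{lj},\qquad0\le\beta_{lj}\le2^{l-j}, \tag{11}$$
with $\beta_{lj}$ to be chosen. All row and column sums of $(a_{lj})$ are $O(\eta)$. Define
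$$q_j=\chi'(X_j)s(X_{j+1}),\qquad\nu_1=0,\qquad\nu_l=\eta\chi(X_{l-1})-\sum_ja_{lj}q_j\quad(l\ge2).$$
Let $X_0$ be standard normal and independent of the other coordinates. For $l\ge1$, let the density of $X_l$ given its predecessors be
$$\phi(x)\{1+\nu_l\sigma_1(x)+\nu_l^2\sigma_2(x)\}.$$
It is positive for small $\eta$, has mean $\nu_l$ and variance 1, and equals $\phi$ on $[-1,1]$. In particular $EX=0$.

The joint density $f$ is proportional to $\exp\{-|x|^2/2+\Psi(x)\}$, where
$$\Psi=\sum_l\ell(x_l,\nu_l),\qquad \ell(x,\nu)=\log\{1+\nu\sigma_1(x)+\nu^2\sigma_2(x)\}.$$
The derivatives of $\ell$ are bounded, and $\ell_{xx}=O(\eta)$. The matrix $(\partial_j\nu_l)$ has absolute row and column sums $O(\eta)$. The matrix $\sum_l\ell_\nu(x_l,\nu_l)\nabla^2\nu_l$ is tridiagonal with entries $O(\eta)$. The chain rule therefore gives $\|\nabla^2\Psi\|_{\rm op}\le C\eta$, which is at most $\epsilon_0$ for small $\eta$.

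*The response.* Let $c_i\in\mathbb R^3$ be $\lambda^i$ times the coordinate vector numbered $i$ modulo 3. Let $H$ be the vector of normalized Hermite polynomials of degrees 1, 2, 3. Thus $EH(X_0)=0$ and $EH(X_0)H(X_0)^T=I$. For a large constant $L$, put
$$U=\sum_{i=1}^{d-1}c_iX_i,\qquad Y=LX_0+H(X_0)^TU .$$
This is a fixed quartic polynomial of the four indices $(X_0,U)$.

*Choice of the coefficients.* Write $E_n$ and $\operatorname{Cov}_n$ for conditioning on $X_0,\dots,X_n$, and $\partial_n$ for the derivative in $X_n$. We arrange that
$$S_{nl}:=E\big[\operatorname{Cov}_n(U,X_l)^T\,\partial_nE_nU\big]=0,\qquad1\le n<l\le d-1. \tag{12}$$
For $l>n\ge1$,
$$E_nX_l=\eta1_{l=n+1}\chi(X_n)-\sum_{j<n}a_{lj}q_j,$$
$$X_l-E_nX_l=(X_l-\nu_l)+\eta1_{l\ge n+2}\chi(X_{l-1})-\sum_{j\ge n}a_{lj}q_j .$$
Given the predecessors of $X_i$, the variables $X_i-\nu_i$, $\chi(X_i)$ and $q_{i-1}$ have mean zero and variances $1$, $\kappa_1$ and $\kappa_2\chi'(X_{i-1})^2$. The first and third have covariance $\chi'(X_{i-1})$, and the other covariances vanish by parity. Hence, for $i,l>n$,
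$$\begin{aligned}\operatorname{Cov}_n(X_i,X_l)={}&1_{i=l}(1+\kappa_1\eta^21_{l\ge n+2})+\kappa_2a_{in}a_{ln}\chi'(X_n)^2+\kappa_2\sum_{j>n}a_{ij}a_{lj}\\&-\chi'(X_n)(1_{i=n+1}a_{ln}+1_{l=n+1}a_{in}).\end{aligned}$$
Moreover,
$$\partial_nE_nU=c_n+\eta\chi'(X_n)c_{n+1}-\chi'(X_{n-1})s'(X_n)\sum_ia_{i,n-1}c_i ,$$
the last term being absent for $n=1$.

That last term contributes nothing to (12). Indeed, integrating over $X_n$ leaves a constant multiple of $\chi'(X_{n-1})$, which has mean zero. For the other two terms, use $E_\phi\chi'=E_\phi\chi'^3=0$ and $E_\phi\chi'^2=1$. Since $c_i^Tc_j=0$ unless $i\equiv j\pmod3$, we find that $S_{nl}=0$ unless $l\equiv n\pmod 3$. In that case
$$S_{nl}=(1+\kappa_1\eta^2)\lambda^{l+n}+\kappa_2\sum_{j\ge n}\sum_ia_{lj}a_{ij}\lambda^{i+n}-\eta a_{ln}\lambda^{2n+2}.$$
By (11) and $\lambda=\eta^2$, condition (12) becomes
$$\beta_{ln}=1+\kappa_1\eta^2+\kappa_2\eta^2\sum_{n\le j<l}\beta_{lj}\sum_{i>j}\lambda^{2(i-j-3)}\beta_{ij},$$
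where all indices are congruent modulo 3. On the box in (11), for small $\eta$, the right side is positive and at most $2+32\kappa_2\eta^22^{l-n}\le2^{l-n}$. Brouwer's fixed point theorem gives a solution.

*Rotating a direction.* Fix $0\le n\le d-2$. Up to scale and the span of $e_0,\dots,e_{n-1}$, every new direction has the form
$$b_t=e_n\cos t+w\sin t,\qquad|t|\le\pi/2,$$
where $w$ is a unit vector supported on the coordinates after $n$. Put $A=we_n^T-e_nw^T$, $O_t=e^{tA}$ and $X^t=O_t^TX$. The coordinates $0,\dots,n$ of $X^t$ are $X_0,\dots,X_{n-1},b_t^TX$. Let $\mathcal G_t$ be the $\sigma$-field they generate. For polynomials $P,Q$, define
$$\Gamma_t(P,Q)=E\operatorname{Cov}\big(P(X^t),Q(X^t)\,|\,\mathcal G_t\big).$$

The density of $X^t$ is $f(O_tx)$. At $x=X^t$, the first two $t$-derivatives of its logarithm are
$$D_1=\nabla\Psi(X)^TAX,\qquad D_2=(AX)^T\nabla^2\Psi(X)AX+\nabla\Psi(X)^TA^2X .$$
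Since $-\nabla^2\log f\ge I/2$, centered 1-Lipschitz functions of $X$ are sub-Gaussian with an absolute constant (Bakry et al., 2014, Chapter 5). Integration by parts gives $E\nabla\Psi(X)=EX=0$. As $A$ has rank two, it follows that $\|D_1\|_p+\|D_2\|_p\le C_p\eta$.

Write $\bar P=P(X^t)-E(P(X^t)|\mathcal G_t)$, and similarly $\bar Q$. For fixed $d$, $\Psi$ and its derivatives are bounded, so we may differentiate under the integral:
$$\dot\Gamma_t(P,Q)=E[\bar P\bar QD_1],$$
$$\ddot\Gamma_t(P,Q)=E[\bar P\bar Q(D_2+D_1^2)]-2E\big[E(\bar PD_1|\mathcal G_t)E(\bar QD_1|\mathcal G_t)\big].$$
Consequently
$$|\dot\Gamma_t(P,Q)|+|\ddot\Gamma_t(P,Q)|\le C\eta\|P(X^t)\|_4\|Q(X^t)\|_4. \tag{13}$$

A density whose negative log-Hessian lies between $\theta_1I$ and $\theta_2I$ has covariance matrix between $\theta_2^{-1}I$ and $\theta_1^{-1}I$, by the Cramér–Rao inequality and that of Brascamp and Lieb (1976). Apply this conditionally on $\mathcal G_t$. For $p$ supported on the coordinates after $n$, and small $\eta$, it gives
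$$\big|\Gamma_t(p^Tx,p^Tx)-|p|^2\big|\le C\eta|p|^2\le|p|^2/3. \tag{14}$$

*The risk is stationary at $e_n$.* Let $F(t)=\mathcal R(e_0,\dots,e_{n-1},b_t)$ and $h=E_nY$. The smooth function $F(t)$ is at most $E[Y-h(X_0,\dots,X_{n-1},b_t^TX)]^2$, with equality at $t=0$. Hence
$$F'(0)=-2E[(Y-h)\,\partial_nh\;w^TX].$$
For $n\ge1$, integrating out $X_0$ turns this into $-2\sum_lw_lS_{nl}=0$. For $n=0$ we have $h=LX_0$, and it vanishes because $EH(X_0)=0$.

*The stationary point is the unique minimum.* Let $n\ge1$. Then $F(t)=E|U-E(U|\mathcal G_t)|^2$. Let $u_1,u_2,u_3\in\mathbb R^d$ be the coefficient vectors of the three components of $\lambda^{-n}\sum_{i\ge n}c_iX_i$. One of them is $e_n+O(\lambda)$, and the other two are $O(\lambda)$.

Let $p_j(t)$ be the projection of $O_t^Tu_j$ on the coordinates after $n$. Then
$$\lambda^{-2n}F(t)=\sum_j\Gamma_t(p_j(t)^Tx,p_j(t)^Tx),\qquad|p_j(t)|^2=|u_j|^2-(u_j^Tb_t)^2 .$$
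The vectors $p_j(t)$ and their first two derivatives are bounded. By (13) and (14), the second derivative of $\lambda^{-2n}F(t)-\sin^2t$ is $O(\eta)$, and hence at most $1/2$ in absolute value for small $\eta$. Since $F'(0)=0$,
$$\lambda^{-2n}\{F(t)-F(0)\}\ge\sin^2t-t^2/4>0,\qquad0<|t|\le\pi/2 .$$

Now let $n=0$, so that $X_0=X_0^t\cos t-w^TX^t\sin t$. Expanding the conditional variance of $LX_0+H(X_0)^TU$ gives
$$F(t)=L^2\sin^2t\;\Gamma_t(w^Tx,w^Tx)+J(t),$$
where $J$ collects the terms involving $H(X_0)^TU$. Regard $X_0$ and $H(X_0)^TU$ as polynomials in $X^t$ with coefficients depending on $t$. They and their first two $t$-derivatives have bounded $L^4$ norms, so (13) gives $|J''|\le C(L+1)$. Also $J'(0)=F'(0)=0$. By (14),
$$F(t)-F(0)\ge\tfrac23L^2\sin^2t-C(L+1)t^2>0,\qquad 0<|t|\le\pi/2,$$
provided $L$ is large enough.

The joint projective directions are therefore $e_0,e_1,\dots,e_{d-1}$, uniquely. For $1\le K<d$, (14) gives $r_K=E|U-E_{K-1}U|^2\ge\frac23\lambda^{2K}$. $\square$

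### 4.2. Proof of Theorem 4

As in lower bounds for greedy column selection (Altschuler et al., 2016), we offer the search many noisy copies of the signal. Random signs prevent a single direction from averaging them.

Let $S_0,\dots,S_4$, the coordinates of $U\in\mathbb R^4$, and $N_1,\dots,N_{d-9}$ be independent standard normal variables. Let $\varepsilon_1,\varepsilon_2,\dots$ be the independent signs given by the binary digits of $\Phi(S_0)$, where $\Phi$ is the standard normal distribution function. Put
$$S=(S_1,\dots,S_4)^T,\qquad\theta=S/|S|,\qquad W=\theta^TU,\qquad D_j=N_j+\varepsilon_jW,$$
$$X=(S_0,S,U,D_1,\dots,D_{d-9}),\qquad Y=\sum_{i=0}^4L^{5-i}(S_i^2-1)+S^TU .$$
The indices $(S_0,S,U)$ are standard normal. The covariance matrix of $X$ is diagonal with entries 1 and 2, and the fourth moment bound follows from Khintchine's inequality.

For $L$ large, depending only on $\tau$, each of $S_0,\dots,S_4$ in turn explains at least the fraction $\tau$ of all remaining variance. So these are admissible as the first five steps.

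Suppose that $D_1,\dots,D_n$ have been selected next. Consider a new form $u^TU+\sum_{j>n}\beta_jD_j$. Given $(S_0,S)$, it is a normal observation of $W$ with signal-to-noise ratio
$$Q=\frac{(\theta^Tu+\sum_j\beta_j\varepsilon_j)^2}{|u|^2-(\theta^Tu)^2+|\beta|^2}.$$
Since $|S|$ is independent of $Q$, the resulting risk is $4E(1+n+Q)^{-1}\ge4/(1+n+EQ)$.

If $u=0$, then $EQ=1$. Otherwise normalize so that $|u|=1$, and put $A=(\theta^Tu)^2$. Averaging over the signs,
$$EQ-1=E\Big[\Big(\frac A{1-A}-1\Big)\frac{1-A}{1-A+|\beta|^2}\Big].$$
The first factor increases with $A$. It has mean zero, because $A/(1-A)$ is a ratio of independent $\chi^2_1$ and $\chi^2_3$ variables. The second factor is non-increasing in $A$. Hence $EQ\le1$.

No direction can therefore reduce the risk below $4/(n+2)$, and $D_{n+1}$ attains this value. Thus $r_{5+n}=4/(n+1)$ for $0\le n\le d-9$. $\square$

## 5. Methodological Overview and Open Problems

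Geometric rates for greedy methods are known in linear problems. They hold for forward selection under conditions on singular values (Natarajan, 1995), and for low rank optimization under restricted strong convexity (Khanna et al., 2017). In the present setting, each new direction brings an infinite-dimensional space of functions, and the selected variables change the conditional law of the others. Lemma 1 supplies the required conditioning from log-concavity alone.

For sums of ridge functions, even the best $K$-term approximation converges only polynomially over Sobolev balls (Maiorov, 1999); see Zhan et al. (2022) for recent work on greedy additive fits. The joint fit is faster because it contains the products $\{G(\zeta)^Tv_i\}\xi_i$ of Section 3.3, in which a new direction has a coefficient that varies with the earlier ones.

Two other sequential approaches are related. Yin et al. (2008) extract directions by an information criterion under elliptical covariates. Diakonikolas et al. (2025) learn MI models under normal covariates by repeatedly enlarging a subspace, using moments computed conditionally on it. Their guarantees concern samples and computation, which are not treated here.

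Several questions remain. The power $k^{8m}$ in Theorem 2 has not been optimized. Theorem 1 excludes discontinuous links, and we do not know whether its rate is attained within the elliptical class. Finally, a sample version requires smoothing in a growing number of selected variables. The proof of Theorem 1 uses these variables only through the $k$-dimensional summary $\zeta$ and the centering of the $\xi_i$, which may help in constructing one. The limit distribution of the estimated directions, raised by Akritas (2016), is a separate problem.

## References

Akritas, M. G. (2016). Projection pursuit multi-index (PPMI) models. *Statistics and Probability Letters*, **114**, 99–103.

Altschuler, J., Bhaskara, A., Fu, G., Mirrokni, V., Rostamizadeh, A. and Zadimoghaddam, M. (2016). Greedy column subset selection: new bounds and distributed algorithms. arXiv:1605.08795.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

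Barron, A. R., Cohen, A., Dahmen, W. and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *Annals of Statistics*, **36**, 64–94.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, **22**, 366–389.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, **8**, 233–248.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Annals of Statistics*, **30**, 455–474.

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics*, **5**, 173–187.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

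Friedman, J. H. and Stuetzle, W. (1981). Projection pursuit regression. *Journal of the American Statistical Association*, **76**, 817–823.

Gardner, R. J. and Zhang, G. (1998). Affine inequalities and radial mean bodies. *American Journal of Mathematics*, **120**, 505–528.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, **20**, 608–613.

Khanna, R., Elenberg, E., Dimakis, A. G. and Negahban, S. (2017). On approximation guarantees for greedy low rank optimization. arXiv:1703.02721.

Maiorov, V. E. (1999). On best approximation by ridge functions. *Journal of Approximation Theory*, **99**, 68–94.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, **24**, 227–234.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, **34**, 335–343.

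Temlyakov, V. N. (2000). Weak greedy algorithms. *Advances in Computational Mathematics*, **12**, 213–227.

Yin, X., Li, B. and Cook, R. D. (2008). Successive direction extraction for estimating the central subspace in a multiple-index regression. *Journal of Multivariate Analysis*, **99**, 1733–1757.

Zhan, H., Zhang, M. and Xia, Y. (2022). Ensemble projection pursuit for general nonparametric regression. arXiv:2210.14467.
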